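# Optimal Linear Convergence of Comparison-Based Search on All Continuous Scale-Invariant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $t$ comparisons, no algorithm can locate a typical point of $\mathbb R^d$ with precision much better than $2^{-t/d}$. We show that one algorithm, which knows only $d$, attains this rate on every continuous scale-invariant function with a unique minimizer. It also attains it on functions that have such a shape to leading order at their global minimizer. Quasi-convexity, smoothness and conditioning therefore have no effect on the best linear convergence rate. For Lipschitz shapes, a frozen pattern of $d+1$ mutations comes arbitrarily close to this rate.

## 1 Introduction

Decock and Teytaud [3] study linear convergence on non quasi-convex functions, for an evolution strategy whose mutations are drawn once and then frozen. They leave open how the rate depends on conditioning, whether this dependence can be removed, how irregular the level sets may be, and whether few mutations suffice. Behind these lies one question: how much convergence speed is lost when the level sets are not spheres?

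Upper bounds for evolution strategies mostly concern scale-invariant or strongly convex functions. They rely on differentiability [2, 16] or on assumptions about success probabilities [1], and their rates are implicit or deteriorate with conditioning [12]. Covariance adaptation has been analyzed on ellipsoids [6], and local convergence has recently been proved at smooth nondegenerate minima [7]. Recent comparison-oracle bounds assume convexity [13, 14]. Star-convex functions can be minimized with polynomially many function values [10].

In the other direction, a counting argument limits the precision after $t$ comparisons to about $2^{-t/d}$ [15, 5]. On the sphere, coordinate bisection attains this limit. To our knowledge, it has not been attained for a broad class of unknown shapes.

We prove that no speed is lost, even when the level sets are nowhere differentiable. Section 2 gives the assumptions and the algorithm, and Section 3 proves the theorem. Section 4 lists functions that it covers and constructs the frozen pattern. Section 5 discusses limitations, the main one being that the result is asymptotic.

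## 2 A Universal Comparison-Based Method

We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the Euclidean norm, and $B(x,\rho)$ for the closed cube of radius $\rho$ around $x$. Projections onto cubes are coordinatewise. A *comparison* returns one bit: whether $f(a)<f(b)$.

### The Objective Function

Let $f:\mathbb R^d\to\mathbb R$ be Borel. We assume that, after composition with a strictly increasing function,

$$f(x^*)=0,\qquad \inf_{\|x-x^*\|\ge\rho}f(x)>0\quad\text{for all }\rho>0,\tag{1}$$

$$f(x^*+y)=g(y)+O(\|y\|^{1+\gamma})\quad\text{as }y\to0,\tag{2}$$

for some $x^*$ and $\gamma>0$. Here the *shape* $g$ is continuous, is positive outside $0$, and satisfies $g(\lambda y)=\lambda g(y)$ for $\lambda\ge0$. Each level set of $g$ meets each ray at most once, so it is Lebesgue-null.

### Conditioning

By compactness, there are $K',K''>0$ with

$$K'\|y\|\le g(y)\le K''\|y\|.\tag{3}$$

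We choose them so that $f(x^*+y)$ satisfies the same bounds for small $y$, and set $\kappa=K''/K'$. The algorithm knows none of $x^*,g,\gamma,\kappa$.

### The Algorithm

Two routines use an integer guess $k$ for $\kappa$.

- **Halve**$(x,\sigma,k)$ cuts $B(x,\sigma)$ into $(2k)^d$ equal cubes and returns the best of their centers.
- **Test**$(x,\sigma,k)$ draws $u$ uniformly in $B(x,\sigma)$ and $v$ uniformly in $B(x,6k\sigma)\setminus B(x,3k\sigma)$. It *passes* if $f(u)<f(v)$.

A *tree* is a finite binary decision tree, with a pair $(a,b)$ at each inner node and an output point at each leaf. On a hidden point $z$, a node asks whether $g(a-z)<g(b-z)$. To run a tree on $f$ in an affine chart, we map all its points by the chart and compare values of $f$.

A *candidate* consists of a tree $\mathcal T$ with rational points, positive integers $k,R,l,m$, and a rational *price* $p\in(0,2d]$. Fix a list in which every candidate appears infinitely often. Enumerating strategies is Levin's idea [11], and the backtracking in Alg. 2 follows [4].

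**Algorithm 1.** Put $\sigma_j=2^{-j^2}$, $k_j=\lceil\log_2j\rceil$ and $\varepsilon_j=\sigma_{j+1}/(8k_j)$. Enumerate the pairs $(j_0,x_{j_0})\in\{2,3,\dots\}\times\mathbb Q^d$. For each pair in turn, restore the whole list and make an *attempt*, whose stages $j=j_0,j_0+1,\dots$ are as follows.

1. Draw a standard Gaussian point $y$. If $f(y)<f(x_j)$, abandon the attempt.
2. Among the first $\lceil\sqrt j\rceil$ entries of the list, take a non-discarded one of lowest price. Run Alg. 2 with it, and let $x'$ be the projection of the result onto $B(x_j,\sigma_j)$.
3. Run Test$(x',\varepsilon_j,k_j)$ $\lceil\sqrt j\rceil$ times. If a test fails, discard the entry.
4. If a test failed or no entry was available, compute $x'$ instead by $2j+1$ successive calls to Halve. Start from $(x_j,\sigma_j,k_j)$ and halve the radius each time.
5. Let $x_{j+1}$ be the projection of $x'$ onto $B(x_j,\sigma_j-\sigma_{j+1})$.

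The recommendation $X_t$ after $t$ comparisons is the current $x_j$.

**Algorithm 2 (at stage $j$).** Put $\rho_i=2^{-mi}\sigma_j$ and start a stack with $y_0=x_j$. Repeat the following move until the budget of $2pj$ comparisons runs out, where $y_i$ is the top of the stack.

1. Run Test$(y_i,\rho_i,k)$ $R$ times. If a test fails and $i>0$, remove $y_i$.
2. Otherwise, draw $w$ uniformly in $[0,1]^d$ and run $\mathcal T$ in the chart $\zeta\mapsto y_i+2^l\rho_i(\zeta-w)$. Project its output onto $B(y_i,8k\rho_i)$ and push it as $y_{i+1}$.

Return $y_I$, where $I$ is the least index with $17k\rho_I\le\varepsilon_j$. If the stack is too short, return $x_j$.

## 3 Mathematical Analysis

**Main Theorem:** *Assume Eqs. 1–2. Almost surely, Alg. 1 satisfies*

$$\limsup_{t\to\infty}\frac1t\log_2\|X_t-x^*\|\le-\frac1d.\tag{4}$$

*Conversely, run any comparison-based algorithm, possibly randomized and tailored to $f$, on the translates of $f$. For Lebesgue-almost every position of $x^*$, the corresponding lower limit is almost surely at least $-1/d$.*

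**Proof:** We first outline the argument. Nearly every comparison must yield nearly one bit, and this bit must concern the leading unknown digits of $x^*$. For a rough shape, the posterior distribution of $x^*$ may be close to a singular measure, so we must bisect singular measures in a stable way. Steps 2–3 do this when hyperplanes have no mass. Steps 4–5 show that hyperplanes and atoms cost little, which gives an efficient finite tree. Steps 6–7 show that Alg. 1 finds and exploits such trees.

**Step 1: the two routines.** Let $k\ge\kappa$ and $\rho=\|x-x^*\|$, and suppose that all points involved are close enough to $x^*$.

*(a) If $\rho\le\sigma$, then Halve returns a point within $\sigma/2$ of $x^*$, and Test passes.*

*(b) If $\rho\ge8k\sigma$ and $\sigma\ge\rho^{1+\gamma/2}$, then Test fails with probability at least $c_k=(12k)^{-d}/2$.*

*If $f=g(\cdot-x^*)$, neither closeness nor $\sigma\ge\rho^{1+\gamma/2}$ is needed.*

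Part (a) follows from Eq. 3. Some center is within $\sigma/(2k)$ of $x^*$, and in Test we have $\|u-x^*\|\le2\sigma$ and $\|v-x^*\|>2k\sigma$.

For (b), let $h$ be the homothety with center $x^*$ and ratio $\lambda=1-4k\sigma/\rho\ge1/2$. The cube $h(B(x,\sigma))$ lies in the range of $v$ and contains $v$ with probability at least $(12k)^{-d}$. Given this, $v=h(u')$ with $u'$ an independent copy of $u$. With probability at least $1/2$ we have $g(u'-x^*)\le g(u-x^*)$, and then

$$g(u-x^*)-g(v-x^*)\ge(1-\lambda)K'(\rho-\sigma)\ge K'\sigma.$$

This exceeds the error $O(\rho^{1+\gamma})$ in Eq. 2.

**Step 2: comparisons can imitate a moving threshold.** This step and the next use the Fourier argument behind velocity averaging lemmas [8]. Write $\hat v(\xi)=\int v(\zeta)e^{-2\pi i\xi\cdot\zeta}d\zeta$. If $|v|\le1$ and $0\le\Gamma\le1$, Plancherel's theorem gives, for every $F>0$,

$$\int\Gamma|\hat v|^2\le(2F)^d\sup_{|\xi|\le F}|\hat v(\xi)|^2+\|v\|_{L^1}\sup_{|\xi|>F}\Gamma(\xi).\tag{5}$$

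Let $d\ge2$, $W=[-5,5]^d$ and $W'=[-4,4]^d$. Constants $C$ depend only on $g$ and $d$.

*Claim. For every small $\epsilon>0$ there are $r>0$, points $A,A'$, and a continuous function $(\tau,\zeta)\mapsto q_\tau(\zeta)$ on some $[\tau_-,\tau_+]\times W'$ with the following properties. It is nondecreasing in $\tau$, with $q_{\tau_-}=0$ and $q_{\tau_+}=1$. If $\chi_\tau$ is the indicator of*

$$\{\zeta:g(A+r\zeta)<g(\tau A'+r\zeta)\},$$

*or of the same set with $\le$, then*

$$\Big|\int\psi\,(\chi_\tau-q_\tau)\Big|\le C\epsilon\,(\sup|\psi|+\operatorname{Lip}\psi)\tag{6}$$

*for all $\tau$ and all Lipschitz $\psi$ supported in $W'$.*

*Notation.* Fix $A$ with $g(A)=1$. Let $\Omega$ be the nonempty open set of unit vectors $\omega$ for which the ray $A+\mathbb R_+\omega$ meets $\{g<1/2\}$. Such a ray later reaches a point $A'$ with $g(A')=1$, and $1/C\le|A'-A|\le C$. Set

$$u_c(\zeta)=\mathbf 1_W(\zeta)\,\mathbf 1\{g(A+r\zeta)<c\},\qquad T_ev(\zeta)=\frac1\epsilon\int_0^\epsilon v(\zeta+\theta e)\,d\theta.$$

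Let $G$ be convolution with a smooth probability density supported in $\{|\zeta|\le h\}$, where $h\le1/2$. Define

$$S_e(\zeta)=\sup_c|T_eu_c(\zeta)-T_eGu_c(\zeta)|.$$

*Choice of a direction.* We show that there are $h,\alpha>0$, independent of $r$, such that for every $r$ some $\omega\in\Omega$ satisfies

$$\|S_e\|_{L^2}\le\epsilon\quad\text{whenever }|e|\ge\tfrac12|A'-A|\text{ and }\big|e/|e|-\omega\big|\le\alpha.\tag{7}$$

Level sets are null, so for any $L$ we can choose $c_0<\dots<c_L$ with $u_{c_0}=0$, $u_{c_L}=\mathbf 1_W$, and each $v_i=u_{c_i}-u_{c_{i-1}}$ of integral $10^d/L$. Monotonicity in $c$ gives, pointwise,

$$S_e\le\max_i|T_e(u_{c_i}-Gu_{c_i})|+\max_iT_ev_i.$$

For all $e$ as in Eq. 7, the Fourier multiplier of $T_e$ has modulus at most

$$m_\omega(\xi)=\min\Big(1,\frac{C}{\epsilon\,(|\xi\cdot\omega|-\alpha|\xi|)_+}\Big).$$

Hence

$$\|S_e\|_{L^2}^2\le2\sum_{i=1}^L\int m_\omega^2\big(|1-\hat G|^2|\hat u_{c_i}|^2+|\hat v_i|^2\big).\tag{8}$$

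For $\omega$ uniform in $\Omega$, we have $\Pr(|\xi\cdot\omega|\le s|\xi|)\le Cs$. Therefore $\mathbb E\,m_\omega^2\le C(\alpha+1/(\epsilon|\xi|))$. Also $|1-\hat G|^2\le C\min(1,h|\xi|)$. Applying Eq. 5 to the $v_i$, the expectation of the right side of Eq. 8 is at most

$$C\Big(L\alpha+\frac{Lh}\epsilon+\frac{F^d}L+\frac1{\epsilon F}\Big).$$

Choose $F$, then $L$, then $\alpha$ and $h$, to make this at most $\epsilon^2$. This proves Eq. 7.

*Construction of $q$.* Take this $\omega$ and its point $A'$. Let

$$\beta=\sup\{|g(y+r\zeta)-1|:g(y)=1,\ \zeta\in W\},\qquad\tau_\pm=1\pm3\beta.$$

By continuity, $\beta\to0$ as $r\to0$. For small $r$, Eq. 7 therefore applies to $e=\tau A'-A$ for every $\tau\in[\tau_-,\tau_+]$.

Put $P_e(\zeta,c)=T_eGu_c(\zeta)$. This function is continuous and nondecreasing in $c$. It is Lipschitz in $(\zeta,e)$, with a constant independent of $r$ and $c$. Define

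$$q_\tau(\zeta)=P_{A'-A}\big(\zeta,\ \tau g(A'+r\zeta)\big).$$

It is continuous and nondecreasing in $\tau$. It has the required endpoint values on $W'$ because $\tau_-(1+\beta)<1-\beta$ and $\tau_+(1-\beta)>1+\beta$.

*Proof of Eq. 6.* Normalize $\sup|\psi|+\operatorname{Lip}\psi=1$. For $0\le\theta\le\epsilon$, let $\zeta_\theta=(\zeta+\theta\tau A')/(1-r\theta)$. Then

$$A+r\zeta_\theta=\frac{A+r(\zeta+\theta e)}{1-r\theta},\qquad\tau A'+r\zeta_\theta=\frac{\tau A'+r\zeta}{1-r\theta}.$$

By homogeneity, for the strict indicator and $\zeta\in W'$,

$$\chi_\tau(\zeta_\theta)=u_c(\zeta+\theta e)\quad\text{with }c=g(\tau A'+r\zeta).$$

The affine map $\zeta\mapsto\zeta_\theta$ is within $C\epsilon$ of the identity on $W$. Change variables by this map, average over $\theta$, and apply Eq. 7 to obtain

$$\int\psi\chi_\tau=\int\psi(\zeta)\,P_e\big(\zeta,g(\tau A'+r\zeta)\big)\,d\zeta+O(\epsilon).$$

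The same holds for the non-strict indicator, by letting $c'\downarrow c$ in the definition of $S_e$.

Finally, substitute $\tau\zeta$ for $\zeta$. The second argument of $P_e$ becomes exactly $\tau g(A'+r\zeta)$. By the Lipschitz bounds, the integral differs from $\int\psi q_\tau$ by at most $\beta$ times a constant independent of $r$. Taking $r$ small proves the Claim.

**Step 3: balanced comparisons exist.** *Let $\mu$ be a compactly supported probability measure that gives no mass to any affine hyperplane. For every $\eta>0$ there is a pair $(a,b)$ such that each of the sets $\{z:g(a-z)<g(b-z)\}$ and $\{z:g(a-z)>g(b-z)\}$ has mass greater than $1/2-\eta$.*

For $d=1$, put $a$ and $b$ on opposite sides of the support, with the tie at a median. For $d\ge2$, rescale so that the support lies in $[-1,1]^d$. For $w\in\mathbb R^d$ and $s\in[1,2]$, define $\mathcal Av(w,s)=\int v(w-sz)\,d\mu(z)$. Then $\|\mathcal Av\|_{L^2}^2=\int\Gamma|\hat v|^2$, where

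$$\Gamma(\xi)=\int_1^2|\hat\mu(s\xi)|^2ds\le\iint\min\Big(1,\frac1{|\xi\cdot(z-z')|}\Big)d\mu(z)\,d\mu(z').$$

As in Wiener's lemma, $\Gamma(\xi)\to0$ when $|\xi|\to\infty$. Indeed, along any sequence whose direction converges, the integrand tends to zero almost everywhere, since hyperplanes have no mass.

Fix a Lipschitz function $\varphi$ with values in $[0,1]$, supported in $W'$ and equal to $1$ on $[-3,3]^d$. Apply Step 2 and choose $\tau_-=\tau_0<\dots<\tau_L=\tau_+$ so that the increments $\varphi(q_{\tau_i}-q_{\tau_{i-1}})$ have equal integrals. Consider

$$\sum_i\big|\mathcal A[\varphi(q_{\tau_i}-q_{\tau_{i-1}})]\big|^2+\sum_i\big|\mathcal A[\varphi(\chi_{\tau_i}-q_{\tau_i})]\big|^2,\tag{9}$$

where the second sum includes both versions of $\chi$.

By Eq. 5, the integral of the first sum is at most $C(F^d/L+\sup_{|\xi|>F}\Gamma)$. It is therefore below $\eta^2/8$ for some $L$ independent of $\epsilon$. For this $L$, Eqs. 5–6 bound the integral of the second sum by

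$$CL\Big(F^d(1+F)^2\epsilon^2+\sup_{|\xi|>F}\Gamma\Big),$$

which is below $\eta^2/8$ for a larger $F$ and small $\epsilon$.

So Eq. 9 is below $\eta^2/4$ at some $(w,s)\in[-1,1]^d\times[1,2]$. At this point, $\mathcal A[\varphi q_{\tau_i}]$ rises from $0$ to $1$ in steps smaller than $\eta/2$. Hence, for some $i$, both versions of $\mathcal A\chi_{\tau_i}$ differ from $1/2$ by less than $\eta$. Take $a=(A+rw)/(rs)$ and $b=(\tau_iA'+rw)/(rs)$.

**Step 4: any posterior allows efficient progress.** Fix $\eta\in(0,1/10)$. For a probability measure $\mu$ on $[0,1)^d$, let $s(\mu)$ be the least radius of a closed cube of mass at least $1-\eta$. With $\mathcal D_i$ the dyadic cubes of side $2^{-i}$, define

$$\Phi_N(\mu)=-\sum_{Q\in\mathcal D_N}\mu(Q)\log_2\mu(Q)-\eta\sum_{i=0}^N\sum_{Q\in\mathcal D_i}\mu(Q)^2.$$

The *gain* of a tree is the expected decrease of $\Phi_N$ when $\mu$ is conditioned on the leaf reached by $z\sim\mu$. The first term contributes the mutual information between the leaf and the cube of $\mathcal D_N$ containing $z$, as in probabilistic bisection [9]. The second contributes $\eta$ times the sum of the variances of the posterior masses. Both contributions are nonnegative.

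*Claim. There is $M$ such that, whenever $s(\mu)\ge2^{M-N}$, some tree of depth $D\in[1,M]$ has gain at least $(1-4\eta)D$. Its pairs can be chosen with Lebesgue-null sets of ties.*

By Fubini's theorem, for any fixed $\sigma$-finite measure, almost every pair $(a,b)$ has a null set of ties.

Suppose that the Claim fails for every $M$, with counterexamples $(\mu_M,N_M)$. Rescale $\mu_M$ to a measure $\nu_M$ for which a cube defining $s(\mu_M)$ becomes $[-1,1]^d$. By homogeneity, trees can be rescaled too. The finest dyadic cubes now have side at most $2^{-M}$. Along a subsequence, $\nu_M$ converges vaguely to a measure $\nu$ with $\nu([-1,1]^d)\ge1-\eta$.

*Case A: $\nu$ has an atom at $x$, of mass $\alpha>0$.* By minimality of the cube, $\nu_M$ has mass greater than $\eta$ outside $B(x,1/2)$. Take $k\ge\kappa$ and $\sigma=1/(16k)$. By Step 1 and averaging, there is a pair with Lebesgue-null ties for which all of $B(x,\sigma)$ gives one answer, while the other answer has probability at least $c_k\eta$.

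Fix $J$. For large $M$, at least $J$ of the dyadic levels have rescaled side in $[2^{-J-1}\sigma,\sigma/2]$. The open cube of radius $2^{-J-2}\sigma$ around $x$ has mass at least $\alpha/2$. So each of these levels has a cube inside $B(x,\sigma)$ of mass at least $2^{-d-1}\alpha$.

The posterior mass of such a cube is zero with probability at least $c_k\eta$. The single comparison therefore gains at least $Jc_k\eta^24^{-d-1}\alpha^2$. This exceeds $1$ for large $J$, a contradiction.

*Case B: $\nu$ has no atom.* For $i=1,\dots,d$ in turn, remove the $i$-dimensional affine subspaces that carry positive remaining mass. There are countably many, because their pairwise intersections have no remaining mass. By inner regularity, we obtain finitely many disjoint compact sets $E_j\subset[-1,1]^d$ whose union $E$ has mass greater than $1-2\eta$. Each $E_j$ lies in an affine subspace $V_j$, and $\nu|_{E_j}$ gives no mass to hyperplanes of $V_j$.

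Begin a tree by finding the best point of a fine net of $[-1,1]^d$, chosen so that ties are $\nu$-null. This takes some number $D_0$ of comparisons. By Eq. 3, if the net is fine enough, each outcome is compatible with at most one $E_j$.

Continue for $D_1$ further levels. At each node, restrict $\nu|_E$ to the points that reach the node without a tie. If this measure is nonzero, normalize it and apply Step 3 inside the relevant $V_j$, with tolerance $\eta/(2D_1)$. Otherwise use any pair.

For a leaf $\ell$, let $O_\ell$ be the open set of points that reach it without a tie. Then

$$\nu(E\cap O_\ell)\le2^{-D_1}(1+\eta/D_1)^{D_1}\le2^{1-D_1},\qquad\sum_\ell\nu(E\cap O_\ell)>1-3\eta.$$

Approximate each $E\cap O_\ell$ from inside by a compact set. On a fixed neighborhood of this compact set the answers are constant, and they stay so when the pairs are slightly moved. We can therefore make all sets of ties Lebesgue-null.

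By vague convergence, there are numbers $0\le\alpha_\ell\le2^{1-D_1}$, with sum at least $1-3\eta$, such that for large $M$ the finest cubes contained in leaf $\ell$ have total $\nu_M$-mass at least $\alpha_\ell$.

Let $P_\ell$ be the probability of leaf $\ell$. The mutual information is an average, over finest cubes, of nonnegative relative entropies. A cube contained in leaf $\ell$ contributes $\log_2(1/P_\ell)$. By the log-sum inequality, the gain is at least

$$\sum_\ell\alpha_\ell\log_2\frac1{P_\ell}\ge\sum_\ell\alpha_\ell\log_2\frac1{\alpha_\ell}-1\ge(1-3\eta)(D_1-1)-1.$$

For large $D_1$ this exceeds $(1-4\eta)(D_0+D_1)$, again a contradiction.

**Step 5: an efficient finite tree.** *For every $\eta>0$ and all large $n$, there are a rational tree of depth at most $(1+\eta)dn$ and a compact set $Z\subset[0,1]^d$ of measure at least $1-\eta$, such that each $z\in Z$ meets no tie and is within $2^{-n}$ of the output.*

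Put $N=n+M+1$ and start from the uniform measure. Apply Step 4 to the current posterior until $s(\mu)<2^{-n-1}$, and output the center of a cube defining $s(\mu)$. This output is within $2^{-n-1}$ of $z$ with probability at least $1-\eta$. Since $-\eta(N+1)\le\Phi_N\le dN$, the total number $D$ of comparisons satisfies

$$\mathbb ED\le\frac{dN+\eta(N+1)}{1-4\eta}\le(1+O(\eta))\,dn.$$

There are at most $2^{(1-\eta)dn}$ leaves of depth at most $(1-\eta)dn$, and each is successful on a volume at most $2^{-dn}$. Thus $\Pr(D\le(1-\eta)dn)\le2\eta$ for large $n$, and

$$\mathbb E\,(D-(1-\eta)dn)_+=O(\eta dn).$$

By Markov's inequality, truncation at depth $(1+\sqrt\eta)dn$ loses probability $O(\sqrt\eta)$. Ties are null, so we can take for $Z$ a large compact set of successful points without ties. A small rational perturbation of the tree preserves all answers on $Z$. Renaming $\eta$ gives the statement.

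**Step 6: correcting the errors of the tree.** *For every rational $p\in(d,2d]$ there is a candidate of price $p$ with the following property. For all large $j$, if $x^*\in B(x_j,\sigma_j)$, then Alg. 2 returns a point within $\varepsilon_j$ of $x^*$, except with probability $e^{-\Omega(j)}$.*

Choose a small $\eta$. Then choose $k\ge\kappa$, $R$ with $(1-c_k)^R\le\eta$, and $l$ with $2^l\ge8kd/\eta$. Take the tree of Step 5, of depth $D$, and set $m=n-l$. For $\eta$ small enough and $n$ large enough,

$$(1-6\eta)\,p\,m>R+D.\tag{10}$$

All points of the stack are within $17k\sigma_j$ of $x^*$, and all radii used are at least $2^{-O(j)}\sigma_j$. As $\sigma_j=2^{-j^2}$, Step 1 applies for large $j$. By Eq. 2 and compactness, the tree also receives the same answers from $f$ as from $g$ whenever the chart coordinate of $x^*$ lies in $Z$.

Call $y_i$ *good* if $\|y_i-x^*\|\le\rho_i$. The root is good, and good points are never removed. Call a move an *error* if it pushes a point that is not good. There are two cases.

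- If $\|y_i-x^*\|\le8k\rho_i$, the chart coordinate of $x^*$ is within total variation $\eta$ of the uniform law on $[0,1]^d$. An error has probability at most $2\eta$.
- Otherwise, $y_i$ is removed with probability at least $1-\eta$.

Let $i^*$ be the largest good index and $i$ the top index. The quantity $2i^*-i\le i^*$ starts at $0$. It falls by one at an error and rises by at least one at every other move.

The budget allows at least $S=\lfloor2pj/(R+D)\rfloor$ moves. By the Azuma–Hoeffding inequality, at most $3\eta S$ of the first $S$ moves are errors, except with probability $e^{-\Omega(j)}$. Outside this exceptional event, $i^*\ge(1-6\eta)S$. Since $I=2j/m+o(j)$, Eq. 10 gives $i^*\ge I$ for large $j$. Therefore

$$\|y_I-x^*\|\le\rho_{i^*}+\sum_{i\ge I}8k\rho_i\le17k\rho_I\le\varepsilon_j.$$

**Step 7: summing the stages.** Call stage $j$ *valid* if $x^*\in B(x_j,\sigma_j)$. These cubes are nested. After an invalid stage, Eq. 1 therefore bounds $f(x_j)$ away from zero, and the attempt is almost surely abandoned.

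At a valid stage with $j$ large, abandonment has probability $O(\sigma_j^d)$. The calls to Halve end within $\sigma_{j+1}$ of $x^*$, and the final projection preserves this bound. So validity can be lost only if all tests pass although $\|x'-x^*\|>\sigma_{j+1}$. By Step 1, this has probability at most $\exp(-c_{k_j}\sqrt j)$.

Both bounds are summable in $j$. Infinitely many attempts start validly with arbitrarily large $j_0$, and each such attempt, if reached, lasts forever with probability at least $1/2$. Almost surely, some attempt thus lasts forever, and all its stages are valid.

Fix a rational $p\in(d,2d]$. A result within $\varepsilon_j$ of $x^*$ passes all tests when $j$ is large. By Step 6 and the Borel–Cantelli lemma, only finitely many copies of the candidate of Step 6 are discarded. Hence all late stages use a price at most $p$.

Up to stage $J$, only $O(\sqrt J)$ stages call Halve, at a cost $O(J\log^dJ)$ each. The number of comparisons made by the end of stage $J$ is therefore at most

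$$\sum_{j\le J}2pj+O(J^{3/2}\log^dJ)=(p+o(1))J^2.$$

During stage $J$ we have $\|X_t-x^*\|\le2^{-J^2}$. Letting $p\downarrow d$ proves Eq. 4.

**Step 8: the converse.** This is the counting argument of [15]. For a fixed random seed, $X_t$ has at most $2^t$ possible values. The points within $(2^tt^2)^{-1/d}$ of one of them form a set of measure at most $2^d/t^2$. The Borel–Cantelli lemma and Fubini's theorem conclude the proof. □

## 4 Application to Test Functions and Frozen Patterns

A function is *scale-invariant* about $x^*$ if homotheties with center $x^*$ and positive ratio preserve all comparisons.

**Corollary:** *Alg. 1 attains the optimal rate on each of the following:*

1. *continuous functions that are scale-invariant about their unique global minimizer;*
2. *Borel functions satisfying Eq. 1 that are $C^3$ near $x^*$, with positive definite Hessian there;*
3. *Borel functions satisfying Eq. 1 that, near $x^*$, are Lipschitz, semialgebraic and at least $c\|x-x^*\|$ for some $c>0$.*

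**Proof:** For the first class, we recall the representation studied in [17]. Take $x^*=0$. If $f(\lambda y)\ge f(y)$ with $0<\lambda<1$ and $y\ne0$, iteration gives $f(0)\ge f(y)$, which is false. So $f$ increases strictly along rays.

Fix $y_0\ne0$. For any $y\ne0$ and small $\lambda$, we have $f(\lambda y)<f(y_0)$ and $f(\lambda y_0)<f(y)$, hence $f(y_0)<f(y/\lambda)$. There is thus a unique $g(y)>0$ with $f(y/g(y))=f(y_0)$. Then $f(y)=f(g(y)y_0)$, and $g$ is continuous and homogeneous.

For the second class, $\sqrt f$ satisfies Eq. 2 by Taylor's formula.

For the third, $f(x^*+ry)/r$ converges as $r\downarrow0$ to a semialgebraic shape $g$. The convergence is uniform on $\|y\|=1$ because $f$ is Lipschitz. The uniform error is a semialgebraic function of $r$ tending to zero, so it is $O(r^\gamma)$. □

The first class contains $|x|\exp(w(x/|x|))$ for every continuous $w$. The second contains the Rastrigin, Griewank and Rosenbrock functions.

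For Lipschitz shapes, the trees can be replaced by a derandomized evolution strategy in the sense of [3].

**Proposition:** *Assume Eq. 2 with $g$ Lipschitz, and let $0<\eta<1$. There are mutations $\delta_0,\dots,\delta_d$, vectors $v_1,\dots,v_d$ and a bounded neighborhood $U$ of $0$ with the following property. At each generation, set $s_i=1$ if $f(x+\sigma\delta_i)<f(x+\sigma\delta_0)$ and $s_i=-1$ otherwise, and update*

$$x\leftarrow x+\sigma\sum_{i=1}^ds_iv_i,\qquad\sigma\leftarrow\frac{1+\eta}2\,\sigma.$$

*If initially $\sigma$ is small enough and $x-x^*\in\sigma U$, then $x-x^*\in\sigma U$ at every generation.*

**Proof:** By Rademacher's theorem, $g$ is differentiable almost everywhere. Its gradients do not lie in an affine hyperplane. Otherwise $g$ would be affine along every line parallel to some $v\ne0$, contradicting $g(\pm v)>g(0)$.

By homogeneity, there are therefore points of differentiability $\delta_0,\dots,\delta_d$ on $\{g=1\}$ such that the vectors $w_i=\nabla g(\delta_i)-\nabla g(\delta_0)$, $i\ge1$, form a basis. Let $U=\{e:|w_i\cdot e|\le\rho\text{ for all }i\}$. Let $(v_i)$ be the dual basis multiplied by $(1-\eta)\rho/2$.

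For small $\rho$ and then small $\sigma$, every $e=(x-x^*)/\sigma\in U$ satisfies

$$\Big|\frac{f(x+\sigma\delta_i)-f(x+\sigma\delta_0)}\sigma-w_i\cdot e\Big|<\eta\rho.$$

So $s_i=1$ implies $w_i\cdot e\in[-\rho,\eta\rho]$, and $s_i=-1$ implies $w_i\cdot e\in[-\eta\rho,\rho]$. The update of $x$ centers each interval at zero, and the update of $\sigma$ restores its half-length to $\rho$. □

Each generation thus nearly halves the error bound, using $d+1$ evaluations and $d$ comparisons, whatever the conditioning.

## 5 Discussion and Conclusion

Under Eqs. 1–2, the asymptotic price of halving the distance to the optimum is exactly $d$ comparisons. The geometry of the level sets affects only lower-order terms. Covariance adaptation aims at this kind of independence for ellipsoids, and adapting the whole pattern of comparisons achieves it for every continuous shape.

### 5.1 Extensions

When answers are flipped at random, we expect the optimal rate to be multiplied by the capacity of the channel. When each generation reveals the best of $\lambda$ offspring, counting allows an exponent of at most $(\log_2\lambda)/d$ per generation, and one may ask whether every shape attains it. Neither extension is proved here.

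### 5.2 Limitations

The theorem gives no bound on the transient phase. Step 4 uses compactness and Alg. 1 enumerates trees, so the algorithm is not meant for practical use. The pattern of Section 4 is small, but it depends on the shape and needs a suitable starting point. Learning it efficiently is a separate problem.

We count comparisons. If only evaluations are counted, and each new point can be ranked against the whole archive for free, the converse no longer applies.

Finally, Eq. 2 asks for a limiting shape at the optimum, which the assumptions of [3] do not require. Landscapes whose shape keeps changing with the scale, and anisotropically degenerate minima such as $x_1^2+x_2^4$, are outside the theorem.
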